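# A Boundary Law for the Accuracy Gaps in Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ratio of two densities from an exponential family can be estimated by (A) separate maximum likelihood fits, (B) logistic regression, or (C) direct Kullback-Leibler minimization. Kanamori, Suzuki, and Sugiyama showed that the risks increase in this order. We ask what happens to the gaps between the risks when the family is enlarged. For every family with bounded sufficient statistics, we prove sharp inequalities that tie the two gaps to each other and bound them by the number of dimensions that leave the model under multiplication by the log ratio. For polynomial families of degree $m$ on $[-1,1]^d$, we then find the exact asymptotics. With $n$ observations per sample, each risk is of order $m^d/n$, but the gaps are of order $m^{d-1}/n$. Their coefficients are explicit functionals of the ratio alone, and are valid for every base measure satisfying a log-integrability condition, however rough it is. In one dimension, the total cost of using (C) in place of (A) therefore tends to a finite multiple of $1/n$ as the number of parameters tends to infinity.

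**Keywords**

density ratio estimation, logistic regression, relative efficiency, orthogonal polynomials, determinantal point process.

## 1 Introduction

Density ratios serve as weights under covariate shift, as scores in outlier detection, and as discriminant functions in classification. Kanamori, Suzuki, and Sugiyama [9] compared three ways of estimating them: (A) dividing two maximum likelihood density estimates, (B) logistic regression [16], and (C) direct Kullback-Leibler minimization [20]. In a correct exponential model, (A) is the most accurate and (C) the least. They nevertheless recommended (C) for its behavior under misspecification, and regarded its lower accuracy as the price of robustness.

Another protection against misspecification is to enlarge the model, so it is natural to ask how this price grows with the model. Efron's analysis of (A) and (B) for Gaussian populations [7] suggests an answer. There, each additional coordinate adds the same amount to the gap, so the price is proportional to the number of parameters. Later comparisons cover other fixed families [10, 11, 15], very unequal sample sizes [22], and finite-sample estimation of the intercept [14]. We know of none that determines the gaps for an increasing sequence of families on a fixed domain.

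Our starting point is that the three risks are values of a single functional at three weight functions. We obtain two sharp inequalities for general exponential models. The first says that the ratio of the two gaps lies between the extreme values of the density ratio. The second bounds the gaps by the dimension of the *boundary* of the model, the part that leaves it under multiplication by the log ratio.

Our main result concerns polynomial models on a cube. The gaps are asymptotically proportional to the number of monomials of top degree, and we compute both coefficients. They depend on the two densities only through their ratio. The advantage of (A) comes from knowing the base measure, yet its size does not depend on what the base measure is.

The proof needs a limit theorem of strong Szegő type for multivariate orthogonal polynomials. Such theorems are known for general weights in one variable [6] and for sufficiently smooth symbols on the torus [12]. The closest result is that of Bardenet and Hardy [4], who treat product weights on the cube, with a different ordering of the monomials. Our weights are generally not products, even when both densities are. We prove a version that needs neither product structure nor smoothness (Lemma 5), which to our knowledge is also new.

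## 2 Density Ratio Estimation

This section fixes the problem, the risk, and the estimators, following [9].

### 2.1 Problem Formulation

Let $p_{\rm nu}$ and $p_{\rm de}$ be positive probability densities on a domain $\mathcal X$. They are taken with respect to a $\sigma$-finite measure, which we omit from integrals. We observe two independent i.i.d. samples of size $n$, one from each density, and write $\widehat E_{\rm nu}$ and $\widehat E_{\rm de}$ for the sample averages. The target is
$$r:=p_{\rm nu}/p_{\rm de}.$$

### 2.2 Measure of Accuracy

The risk is the expected unnormalized Kullback-Leibler divergence from $p_{\rm nu}$ to $\widehat r\,p_{\rm de}$:
$$J(\widehat r):=\mathbb E\int(e^u-1-u)\,p_{\rm nu},\qquad u:=\log(\widehat r/r).$$

### 2.3 Methods (A), (B), and (C)

Let $\mathcal V$ be a finite-dimensional space of functions that contains the constants, and let $h$ be a base measure.

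**(A)** Put $\widehat p_{\rm nu}=he^f$, where $f\in\mathcal V$ minimizes $\int he^f-\widehat E_{\rm nu}f$. This is the maximum likelihood estimator. Define $\widehat p_{\rm de}$ likewise, and put $\widehat r_{\rm A}=\widehat p_{\rm nu}/\widehat p_{\rm de}$.

**(B)** Put $\widehat r_{\rm B}=e^f$, where $f\in\mathcal V$ minimizes $\widehat E_{\rm nu}\log(1+e^{-f})+\widehat E_{\rm de}\log(1+e^f)$.

**(C)** Put $\widehat r_{\rm C}=e^f$, where $f\in\mathcal V$ minimizes $\widehat E_{\rm de}e^f-\widehat E_{\rm nu}f$.

In [9], each estimator is further divided by $\widehat E_{\rm de}\widehat r$. We call these the *renormalized* estimators and cover them as well.

To make the risks well defined, we set $\widehat r=1$ if a unique minimizer does not exist. As a last step we truncate $\log\widehat r$ to $[-L,L]$, for a fixed $L\ge1+\sup|\log r|$.

## 3 Exponential Models

We now state the model assumptions and introduce the quantities in which the risks will be expressed.

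### 3.1 General Models

Let $\psi=(1,\xi^\top)^\top$ be a basis of $\mathcal V$, where the sufficient statistic $\xi$ is bounded. Put $N=\dim\mathcal V$, identifying functions that agree almost everywhere. The model is assumed to be correct:
$$\log(p_{\rm nu}/h)\in\mathcal V,\qquad\log(p_{\rm de}/h)\in\mathcal V.$$
Then $r_-:=\inf r$ and $r_+:=\sup r$ satisfy $0<r_-\le1\le r_+<\infty$. For a bounded function $g$, the *boundary dimension* is
$$D(g):=\dim(\mathcal V+g\mathcal V)-\dim\mathcal V.$$
Equivalently, it is the codimension in $\mathcal V$ of $\{f\in\mathcal V:gf\in\mathcal V\}$.

### 3.2 Polynomial Models

In a polynomial model, $\mathcal X\subset\mathbb R^d$ is bounded, the densities are Lebesgue densities, and $\mathcal V=\mathcal V_m$ consists of the polynomials of total degree at most $m$. The numbers of monomials of degree at most $m$ and exactly $m$ are
$$N_m=\binom{m+d}{d},\qquad S_m=\binom{m+d-1}{d-1}=\frac{d}{m+d}N_m.$$
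We keep $h,p_{\rm nu},p_{\rm de}$ fixed, assume that the model is correct for all $m\ge m_0$, and let $m$ grow. A polynomial $g$ of degree $\ell$ maps $\mathcal V_{m-\ell}$ into $\mathcal V_m$, so
$$D(g)\le\ell S_m.\tag{1}$$

### 3.3 Weights and Kernels

A *weight* $w$ is an integrable function that is positive almost everywhere on $\mathcal X$. Put
$$M(w):=\int\psi\psi^\top w,\qquad K_w(x,y):=\psi(x)^\top M(w)^{-1}\psi(y).$$
For bounded $f$ and $g$, define
$$T_w(f):=\int f(x)K_w(x,x)w(x)={\rm tr}\big(M(w)^{-1}M(fw)\big),$$
$$\Gamma_w(f,g):=\frac12\iint\big(f(x)-f(y)\big)\big(g(x)-g(y)\big)K_w(x,y)^2w(x)w(y).\tag{2}$$
These are the standard formulas for the mean and covariance of linear statistics of the determinantal point process with kernel $K_w$ [19]. No theory of such processes is needed below.

## 4 Accuracy Gaps for General Exponential Models

In this section we compare the three methods in an arbitrary model of Section 3.1. All proofs are in the Appendix.

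We attach one weight to each method:
$$w_{\rm A}=p_{\rm de},\qquad w_{\rm B}=\frac{p_{\rm nu}p_{\rm de}}{p_{\rm nu}+p_{\rm de}},\qquad w_{\rm C}=p_{\rm nu}.$$

**Lemma 1** *For $X\in\{{\rm A,B,C}\}$, put*
$$c_X:=N-2+T_{w_X}(r).\tag{3}$$
*Let $\kappa^2=\sup_xK_{p_{\rm de}}(x,x)$. If $n\ge\kappa^8$, then*
$$|2nJ(\widehat r_X)-c_X|\le C_L\,\kappa^4/\sqrt n,$$
*where $C_L$ depends only on $L$. Renormalization leaves (C) unchanged. For the renormalized versions of (A) and (B), the same bound holds after $\min_{f\in\mathcal V}\int(r-f)^2w_X$ is added to $c_X$.*

The renormalized constants agree with Lemmas 1–3 of [9] apart from two factors of 2. The Pearson divergence enters here without its factor $1/2$, and the logistic information is that of $2n$ observations rather than $n$. We therefore derive the constants afresh.

By (3), a gap between two methods is the effect of a change of weight. The next lemma measures this effect. We write ${\rm osc}\,f=\sup f-\inf f$.

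**Lemma 2** *For every weight $w$ and all bounded $f,g$,*
$$T_{we^g}(f)-T_w(f)=\int_0^1\Gamma_{we^{\tau g}}(f,g)\,d\tau,\tag{4}$$
$$|\Gamma_w(f,g)|\le\tfrac14D(g)\,({\rm osc}\,f)({\rm osc}\,g).\tag{5}$$

The inequalities $c_{\rm A}\le c_{\rm B}$ and $c_{\rm B}\le c_{\rm C}$ were obtained in [9] by unrelated arguments. In fact each gap controls the other.

**Theorem 3** *We have*
$$0\le r_-(c_{\rm B}-c_{\rm A})\le c_{\rm C}-c_{\rm B}\le r_+(c_{\rm B}-c_{\rm A}).$$
*For any prescribed $r_-<1<r_+$, neither factor can be improved.*

Thus logistic regression lies almost exactly halfway between (A) and (C) whenever $r$ is uniformly close to one. We next bound the total gap.

**Theorem 4** *We have*
$$c_{\rm C}-c_{\rm A}\le\frac{D(\log r)}4\,(r_+-r_-)\log\frac{r_+}{r_-},$$
*and the constant $1/4$ cannot be lowered. The three constants $c_X$ coincide if and only if $D(\log r)=0$.*

Every $c_X$ is at least $N-2$, whereas this bound involves only the boundary dimension. For a fixed ratio, the three methods are therefore nearly equally efficient whenever $D(\log r)$ is small compared with $N$.

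## 5 Accuracy Gaps for Growing Polynomial Models

In this section we determine the gaps as the degree tends to infinity. Until Theorem 8, the domain is $\mathcal X=[-1,1]^d$.

Let $dt$ be the uniform probability measure on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Its image under $t\mapsto\cos t:=(\cos t_1,\dots,\cos t_d)$ is the product arcsine law $\omega$. For $b\in\mathbb Z^d$, put
$$[b]:=b_1+\dots+b_d,\qquad f_b:=\int_{\mathbb T^d}f(\cos t)\,e^{-{\rm i}b^\top t}\,dt.$$
For real $f$, the coefficients $f_b$ are real and do not depend on the signs of the entries of $b$. Define
$$\mathcal E(f,g):=\sum_{b\in\mathbb Z^d:\,[b]>0}[b]\,f_b\,g_b.\tag{6}$$

A weight $w$ satisfies *condition* (S) if
$$d=1\qquad\text{or}\qquad\int\log w\,d\omega>-\infty.$$
We say that $y_m\to y$ *on average* if $k^{-1}\sum_{m\le k}|y_m-y|\to0$. This implies convergence along a set of integers of natural density one.

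**Lemma 5** *Let $w$ be a weight on $[-1,1]^d$, let $f$ be infinitely differentiable, and let $g$ be continuous. As $m\to\infty$,*
$$\frac{T_w(f)}{N_m}\to\int f\,d\omega,\qquad\text{and}\qquad\frac{\Gamma_w(f,g)}{S_m}\to\mathcal E(f,g)\ \text{ on average}.$$
*Under condition* (S), *the second limit holds in the ordinary sense.*

Neither limit involves $w$. Together with Lemma 2, this gives the main result.

**Theorem 6** *Consider polynomial models on $[-1,1]^d$, with $r$ not constant. For all three methods,*
$$c_X/N_m\to\int(1+r)\,d\omega.$$
*If $p_{\rm de}$ satisfies condition* (S), *then*
$$\frac{c_{\rm B}-c_{\rm A}}{S_m}\to G_{\rm AB}:=\mathcal E\Big(r,\log\frac r{1+r}\Big),\qquad\frac{c_{\rm C}-c_{\rm B}}{S_m}\to G_{\rm BC}:=\mathcal E\big(r,\log(1+r)\big).$$
*Both limits are strictly positive. Without condition* (S), *they hold on average.*

Since $G_{\rm AB}+G_{\rm BC}=\mathcal E(r,\log r)$, under (S) we obtain
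$$\frac{c_{\rm C}}{c_{\rm A}}=1+\frac dm\cdot\frac{\mathcal E(r,\log r)}{\int(1+r)\,d\omega}+o\Big(\frac1m\Big).$$
For $d=1$ we have $S_m=1$, so the gaps themselves converge. For example, if $r(x)=e^{\theta_0+\theta x}$, then
$$c_{\rm C}-c_{\rm A}\to\tfrac12e^{\theta_0}\,\theta\,I_1(\theta)$$
for every pair of positive densities with this ratio. Here $I_1$ is the modified Bessel function.

The individual risks do depend on the base measure at order $S_m$. Suppose that both densities are multiplied by a continuous factor $e^g$ that keeps them normalized. Under (S), Lemmas 2 and 5 show that each $c_X$ changes by $(\mathcal E(r,g)+o(1))S_m$. The change is the same for all three methods and cancels from the gaps.

The result also describes the actual risks when the model grows with the sample.

**Corollary 7** *In the setting of Theorem 6, suppose that $\inf p_{\rm de}>0$. If $m\to\infty$ and $m^{8d}/n\to0$, then*
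$$J(\widehat r_{\rm B})-J(\widehat r_{\rm A})\sim\frac{S_mG_{\rm AB}}{2n},\qquad J(\widehat r_{\rm C})-J(\widehat r_{\rm B})\sim\frac{S_mG_{\rm BC}}{2n}.$$
*The same holds for the renormalized estimators.*

The coefficients are specific to the cube, but the order $S_m$ is not.

**Theorem 8** *Consider polynomial models on any bounded domain, with $r$ not constant. Both gaps are $O(S_m)$. Moreover, the sum of either gap over $m_0\le m\le k$ is at least a positive constant times $\sum_{m\le k}S_m$, for all large $k$.*

Boundedness cannot be dropped. Take $p_{\rm de}=\mathcal N(0,I)$ and $p_{\rm nu}=\mathcal N(\mu,I)$ on $\mathbb R^d$, and define $c_X$ by (3). Translation by $\mu$ preserves $\mathcal V_m$ and multiplies $r$ by $e^{\|\mu\|^2}$, so
$$T_{p_{\rm nu}}(r)=e^{\|\mu\|^2}T_{p_{\rm de}}(r).$$
Translation has determinant one on $\mathcal V_m$. Hence $M(p_{\rm de})^{-1}M(p_{\rm nu})$ has determinant one, and its trace $T_{p_{\rm de}}(r)$ is at least $N_m$. It follows that
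$$c_{\rm C}-c_{\rm A}\ge\big(e^{\|\mu\|^2}-1\big)N_m$$
for every degree. For Gaussian populations on the whole space, the cost per parameter never vanishes.

## 6 Conclusions

We measured the gaps in the ranking of [9]. They are controlled by the boundary dimension of the model, and their ratio is confined to the range of the density ratio. For polynomial models on a cube, each gap is asymptotically the number of top-degree monomials times an explicit functional of the ratio.

This supports the recommendation of (C) when the domain is bounded and the degree is large, since its relative cost then decays like $1/m$. The Gaussian example shows that the cost can persist when the domain is unbounded.

Three points remain open. We have the exact coefficients only for the cube and its affine images. For $d\ge2$, we do not know whether positivity of $p_{\rm de}$ alone gives convergence along all degrees. Finally, we have not tried to optimize the growth condition in Corollary 7.

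## A Orthogonal Polynomials on the Cube

This section prepares the proofs of Lemma 5 and Theorem 8. We adapt Szegő's passage from the circle to the interval [21, Section 11.5], using an ordered frequency lattice as in Helson and Lowdenslager [8]. Related lower bounds for multivariate orthogonal polynomials appear in [1]. In one variable, the passage from subexponential bounds to convergence on average is studied in [18].

Let $w\ge0$ be integrable on $[-1,1]^d$ and not almost everywhere zero. Put
$$v(t)=w(\cos t)\prod_i\pi|\sin t_i|.$$
The substitution $x=\cos t$ identifies $L^2(w)$ with the functions in $L^2(v\,dt)$ that are invariant under the $2^d$ sign changes $\epsilon$ of the coordinates. Norms and inner products in this section are those of $L^2(v\,dt)$. We write $z_i=e^{{\rm i}t_i}$ and $z^b=e^{{\rm i}b^\top t}$.

Order $\mathbb Z^d$ by the value of $[b]$, breaking ties lexicographically. This order $\prec$ is translation invariant, and $b\le a$ coordinatewise implies $b\preceq a$. For $a\in\mathbb N^d$, where $0\in\mathbb N$, put
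$$\Lambda_a:=\{b\in\mathbb Z^d:(|b_1|,\dots,|b_d|)\preceq a\}.$$
This set is finite and invariant under sign changes, and its largest element is $a$. With $e_i$ the coordinate vectors, we have
$$\Lambda_a\pm e_i\subset\Lambda_{a+e_i}.\tag{7}$$

Let $\sigma_a$ be the distance from $z^a$ to the span of $\{z^b:b\in\Lambda_a\setminus\{a\}\}$, and let $\eta_a$ be the corresponding residual divided by $\sigma_a$. Thus $\eta_a$ is a unit vector with frequencies in $\Lambda_a$ and with coefficient $1/\sigma_a$ at $z^a$. It is orthogonal to the other $z^b$ with $b\in\Lambda_a$, and $\langle z^a,\eta_a\rangle=\sigma_a$.

By (7), $\langle z_i\eta_a,\eta_{a+e_i}\rangle=\sigma_{a+e_i}/\sigma_a$. Therefore
$$\|z_i\eta_a-\eta_{a+e_i}\|^2=2\Big(1-\frac{\sigma_{a+e_i}}{\sigma_a}\Big).\tag{8}$$
In particular, $\sigma_a$ is nonincreasing in each coordinate.

**Lemma 9** *We have $\sigma_a^2\ge\exp\int\log v\,dt$. If $\beta>0$ and the set $\{v\ge\beta\}$ has measure $1-\varepsilon>0$, then also*
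$$\sigma_a^2\ge\beta(1-\varepsilon)\,16^{-d\varepsilon[a]/(1-\varepsilon)}.\tag{9}$$

*Proof:* Let $F=\sigma_a\eta_a$ and $\mu=\int\log|F|\,dt$. By Jensen's formula, the mean of the log modulus of a one-variable Laurent polynomial over the circle is at least the log modulus of its leading coefficient. Apply this first to $\zeta\mapsto F(\zeta z_1,\dots,\zeta z_d)$, and then successively in $z_1,\dots,z_d$. These steps select the coefficient of the $\prec$-largest frequency, which is 1. Hence $\mu\ge0$.

Jensen's inequality now gives $\int|F|^2v\ge\exp(2\mu+\int\log v)$, which proves the first claim.

Mahler's inequality [13] states that a polynomial with partial degrees $n_1,\dots,n_d$ has sum of absolute coefficients at most $2^{n_1+\dots+n_d}$ times the geometric mean of its modulus on $\mathbb T^d$. After multiplication by a monomial, $F$ is a polynomial with partial degrees at most $2[a]$. So $\log|F|\le\mu+d[a]\log4$ everywhere. For $U=\{v\ge\beta\}$, it follows that
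$$\int_U\log|F|\ge\mu-\varepsilon(\mu+d[a]\log4)\ge-\varepsilon d[a]\log4.$$
Since $\sigma_a^2\ge\beta\int_U|F|^2$, Jensen's inequality on $U$ gives (9). ■

Fix an integer $R\ge1$, and write $\mathbf 1=(1,\dots,1)$. Define
$$\delta(a):=\min\Big\{1,\log\frac{\sigma_{a-R\mathbf 1}}{\sigma_{a+R\mathbf 1}}\Big\}^{1/2}\quad\text{if }a\ge R\mathbf 1,$$
and $\delta(a):=1$ otherwise. Let $\delta_m$ be the average of $\delta(a)$ over the $S_m$ indices with $[a]=m$.

**Lemma 10** *If $w>0$ almost everywhere, then $\sum_{[a]\le k}\delta(a)=o(k^d)$, and $\delta_m\to0$ on average. If* (S) *also holds, then $\delta_m\to0$.*

*Proof:* In (9), $\varepsilon$ can be made arbitrarily small. Together with $\sigma_a\le\sigma_0$, this gives
$$\max_{[a]\le k}|\log\sigma_a|=o(k).$$
The set $\{a\ge R\mathbf 1:[a]\le k\}$ splits into $O(k^{d-1})$ progressions with step $2R\mathbf 1$. On each progression, the logarithms in the definition of $\delta$ telescope to $o(k)$, uniformly. Only $O(k^{d-1})$ other indices have $[a]\le k$. Hence $\sum_{[a]\le k}\delta(a)^2=o(k^d)$, and the Cauchy–Schwarz inequality gives the first claim.

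Thus $\sum_{m\le k}S_m\delta_m=o(k^d)$. Since $S_m\asymp m^{d-1}$ and $\delta_m\le1$, for every $\alpha>0$ we get
$$\sum_{m\le k}\delta_m\le\alpha k+o(k).$$
This is convergence on average.

If $\int\log w\,d\omega>-\infty$, then $\int\log v>-\infty$, and $\inf_a\sigma_a>0$ by Lemma 9. By monotonicity, $\sigma_a$ tends to this infimum as $\min_ia_i\to\infty$, and so $\delta(a)\to0$. Among the indices with $[a]=m$, the proportion with $\min_ia_i$ below any fixed bound tends to zero. Hence $\delta_m\to0$.

If $d=1$, then $\sigma_a$ is the norm of the monic orthogonal polynomial of degree $2a$ on the circle. Rakhmanov's theorem [17] states that the ratio of the norms of consecutive monic orthogonal polynomials tends to one when $v>0$ almost everywhere. Again $\delta_m\to0$. ■

Let $P_a(x)=\prod_i\cos(a_it_i)$ be the product Chebyshev polynomials. Gram–Schmidt orthonormalization in the order $\prec$ gives real polynomials $\varphi_a$, and $\{\varphi_a:[a]\le m\}$ is an orthonormal basis of $\mathcal V_m$.

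**Lemma 11** *Let $f$ be a polynomial of degree less than $R$. For $a\ge R\mathbf 1$,*
$$\Big\|f\varphi_a-\sum_bf_b\,\varphi_{a+b}\Big\|=O(\delta(a)),$$
*with a constant depending only on $f$, $R$, and $d$.*

*Proof:* Define the symmetrization $\mathsf SF=2^{-d/2}\sum_\epsilon F\circ\epsilon$. For $c\in\mathbb N^d$, the function $\mathsf S\eta_c$ lies in the span of $\{P_b:b\in\mathbb N^d,\ b\preceq c\}$. Also,
$$\langle P_b,\mathsf S\eta_c\rangle=2^{d/2}\langle P_b,\eta_c\rangle,$$
which is zero for $b\prec c$ and positive for $b=c$. Hence $\mathsf S\eta_c$ is a positive multiple of $\varphi_c$. Its squared norm is
$$\|\mathsf S\eta_c\|^2=1+\sum_{\epsilon\ne{\rm id}}\langle\eta_c\circ\epsilon,\eta_c\rangle.$$

Suppose that $\epsilon$ reverses $t_i$ and that $c_i\ge1$. The function
$$(z_i\eta_{c-e_i})\circ\epsilon=z_i^{-1}\,(\eta_{c-e_i}\circ\epsilon)$$
has frequencies in $\Lambda_{c-e_i}-e_i\subset\Lambda_c\setminus\{c\}$, so it is orthogonal to $\eta_c$. Therefore
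$$|\langle\eta_c\circ\epsilon,\eta_c\rangle|\le\|\eta_c-z_i\eta_{c-e_i}\|.$$

By (8) and monotonicity, the right-hand side is at most $\sqrt2\,\delta(a)$ whenever $c$ and $c-e_i$ lie in $a+[-R,R]^d$. For $\|b\|_1<R$, we conclude that
$$\|\mathsf S\eta_{a+b}-\varphi_{a+b}\|=O(\delta(a)),\qquad\|z^b\eta_a-\eta_{a+b}\|=O(\delta(a)).$$
The second bound follows by taking one lattice step at a time, since multiplication by $z_i$ is unitary.

Multiplication by $f$ commutes with $\mathsf S$, so $f\,\mathsf S\eta_a=\sum_bf_b\,\mathsf S(z^b\eta_a)$. Substituting the two bounds proves the lemma. ■

## B Proof of Lemma 1

The argument is a standard expansion for families of growing dimension (compare [5]), with the Hessian comparison used in [3]. All constants depend only on $L$.

Take $\psi$ orthonormal in $L^2(p_{\rm de})$, with first entry 1. Identify $u\in\mathcal V$ with its coefficient vector, so that $\sup|u(x)|\le\kappa\|u\|$.

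Section 2.3 contains four convex objectives: two for (A), one for (B), and one for (C). Write each as a function of the deviation $u$ from the true value. Let $\gamma$ and $\widehat H$ be its gradient and Hessian at $u=0$. In this order, the gradients are
$$\int\psi p_{\rm nu}-\widehat E_{\rm nu}\psi,\qquad\int\psi p_{\rm de}-\widehat E_{\rm de}\psi,$$
$$\widehat E_{\rm de}\frac{r\psi}{1+r}-\widehat E_{\rm nu}\frac{\psi}{1+r},\qquad\widehat E_{\rm de}(r\psi)-\widehat E_{\rm nu}\psi.$$
They have mean zero. The matrices $H=\mathbb E\widehat H$ are $M(p_{\rm nu})$, $M(p_{\rm de})$, $M(w_{\rm B})$, and $M(p_{\rm nu})$, and their eigenvalues lie between positive constants. For each scalar loss, the third derivative is bounded in modulus by the second. Hence the Hessian at $u$ lies between $e^{-\kappa\|u\|}\widehat H$ and $e^{\kappa\|u\|}\widehat H$.

Summing over the four objectives, put
$$Z=1+\sqrt n\sum\Big(\frac{\|\gamma\|}{\kappa}+\frac{\|\widehat H-H\|_{\rm F}}{\kappa^2}\Big),\qquad\varepsilon=\frac{\kappa^2Z}{\sqrt n}.$$
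Each term is the Euclidean norm of a normalized sum of independent, centered, bounded vectors. Its second moment is bounded, and the bounded differences inequality then bounds every moment of $Z$ by a constant.

Take a large constant $C_1$ and then a small constant $\varepsilon_0$. Suppose that $\varepsilon\le\varepsilon_0$. On the ball $\|u\|\le C_1\kappa Z/\sqrt n$, the Hessian is $H+O(\varepsilon)\succeq H/2$, and the objective is larger on the boundary than at zero. So there is a unique minimizer, and it lies in the ball. The stationarity equation gives
$$u=-H^{-1}\gamma+O(\varepsilon\kappa Z/\sqrt n).\tag{10}$$

Let $u_X$ be the linear term in (10). For (A), let it be the difference of the two linear terms. Since $\sup|u(x)|=O(\varepsilon)$, truncation is inactive, and $2n$ times the loss equals
$$n\int u_X^2\,p_{\rm nu}+O(\varepsilon\kappa^2Z^2).$$

If $\varepsilon>\varepsilon_0$, then $2n$ times the loss is $O(n)$, and $n\int u_X^2p_{\rm nu}=O(\varepsilon\kappa^2Z^2)$. As $\kappa^2/\sqrt n\le n^{-1/4}$, the sixth moment of $Z$ shows that this event has probability $O(n^{-3/2})$. Altogether,
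$$2nJ(\widehat r_X)={\rm tr}\big(M(p_{\rm nu})\Sigma_X\big)+O(\kappa^4/\sqrt n),\qquad\Sigma_X:=n\,{\rm Cov}(u_X).$$

Put $\mathbf e=(1,0,\dots,0)^\top$. Every sample average appearing in a gradient has mean $H\mathbf e$. For (B), the two second-moment matrices add up to $M(w_{\rm B})$. For (C), they add up to $M(p_{\rm nu})+M(rp_{\rm nu})$. Hence
$$\begin{aligned}\Sigma_{\rm A}+2\mathbf e\mathbf e^\top&=M(p_{\rm nu})^{-1}+M(p_{\rm de})^{-1},\\\Sigma_{\rm B}+2\mathbf e\mathbf e^\top&=M(w_{\rm B})^{-1},\\\Sigma_{\rm C}+2\mathbf e\mathbf e^\top&=M(p_{\rm nu})^{-1}+M(p_{\rm nu})^{-1}M(rp_{\rm nu})M(p_{\rm nu})^{-1}.\end{aligned}\tag{11}$$
Since $p_{\rm nu}=rp_{\rm de}=(1+r)w_{\rm B}$, taking traces against $M(p_{\rm nu})$ gives (3).

It remains to treat renormalization. Stationarity in the intercept gives $\widehat E_{\rm de}\widehat r_{\rm C}=1$. For (A) and (B), let $u=\log(\widehat r_X/r)$ and put
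$$\bar\psi=\int\psi p_{\rm nu},\qquad\zeta=\widehat E_{\rm de}r-1,\qquad\chi^2=n\,\mathbb E\zeta^2=\int r^2p_{\rm de}-1.$$
The vector $\widehat E_{\rm de}(r\psi)-\bar\psi$ is a difference of two of the gradients. Thus, on $\{\varepsilon\le\varepsilon_0\}$,
$$\log\widehat E_{\rm de}(re^u)=\zeta+\bar\psi^\top u+O(\kappa^2Z^2/n).$$
The preceding argument now applies with the linear term $u_X-\bar\psi^\top u_X-\zeta$, and yields the constant $c_X+\chi^2-\bar\psi^\top\Sigma_X\bar\psi$.

By (11), $\bar\psi^\top\Sigma_{\rm A}\bar\psi+1$ is the squared norm of the projection of $r$ onto $\mathcal V$ in $L^2(w_{\rm A})$. Likewise, $\bar\psi^\top\Sigma_{\rm B}\bar\psi+2$ is the squared norm of the projection of $1+r$ in $L^2(w_{\rm B})$. Before projection, the squared norms are $1+\chi^2$ and $2+\chi^2$. This gives the stated corrections. ■

## C Proof of Lemma 2

Let $\{\varphi_j\}$ be any orthonormal basis of $\mathcal V$ in $L^2(w)$, and let $Q$ be the projection onto the orthogonal complement of $\mathcal V$. Expanding (2) and using $K_w(x,y)=\sum_j\varphi_j(x)\varphi_j(y)$, we obtain
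$$\begin{aligned}\Gamma_w(f,g)&=T_w(fg)-{\rm tr}\big(M(w)^{-1}M(fw)M(w)^{-1}M(gw)\big)\\&=\sum_j\langle Q(f\varphi_j),Q(g\varphi_j)\rangle.\end{aligned}\tag{12}$$
The first line is the derivative of ${\rm tr}\big(M(we^{\tau g})^{-1}M(fwe^{\tau g})\big)$ at $\tau=0$. Applying this at every $\tau$ and integrating gives (4).

For (5), choose the basis so that $g\varphi_j\in\mathcal V$ for all but $D(g)$ indices. By (2), we may subtract constants so that $|f|\le\frac12{\rm osc}\,f$ and $|g|\le\frac12{\rm osc}\,g$. At most $D(g)$ terms in (12) are nonzero, and each has modulus at most $\frac14({\rm osc}\,f)({\rm osc}\,g)$. ■

## D Proof of Theorem 3

We use a variational formula of the kind familiar from parallel sums of matrices [2]. Fix $y\in\mathbb R^N$ and consider the affine space
$$\mathcal F=\Big\{F:\int F^2/p_{\rm de}<\infty,\ \int F\psi=y\Big\}.$$
For each of the three weights $w$, the function $F_w=w\,\psi^\top M(w)^{-1}y$ belongs to $\mathcal F$. Every $F\in\mathcal F$ satisfies
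$$\int\frac{F^2}w=y^\top M(w)^{-1}y+\int\frac{(F-F_w)^2}w.$$

Write $F_{\rm nu}$ and $F_{\rm de}$ for the cases $w=p_{\rm nu}$ and $w=p_{\rm de}$. Since $1/w_{\rm B}=1/p_{\rm nu}+1/p_{\rm de}$, (11) gives
$$y^\top(\Sigma_{\rm B}-\Sigma_{\rm A})y=\min_{F\in\mathcal F}\int\frac{r^{-1}(F-F_{\rm nu})^2+(F-F_{\rm de})^2}{p_{\rm de}},\tag{13}$$
$$y^\top(\Sigma_{\rm C}-\Sigma_{\rm A})y=\int\frac{F_{\rm nu}^2}{p_{\rm de}}-y^\top M(p_{\rm de})^{-1}y=\int\frac{(F_{\rm nu}-F_{\rm de})^2}{p_{\rm de}}.\tag{14}$$

Replace $r$ in (13) by a constant $\rho$. The minimum is then attained at $F=(F_{\rm nu}+\rho F_{\rm de})/(1+\rho)$, and equals (14) divided by $1+\rho$. Taking $\rho=r_+$ and $\rho=r_-$ yields
$$0\preceq\frac{\Sigma_{\rm C}-\Sigma_{\rm A}}{1+r_+}\preceq\Sigma_{\rm B}-\Sigma_{\rm A}\preceq\frac{\Sigma_{\rm C}-\Sigma_{\rm A}}{1+r_-}$$
in the positive semidefinite order. Taking traces against $M(p_{\rm nu})$ proves the inequalities.

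For sharpness, let $\mathcal X$ have four points. Let $r$ equal $r_-$ at the first point. At the others, let it take three distinct values in $[r_+-\varepsilon,r_+]$, one of them $r_+$. Choose $h=p_{\rm de}>0$ with $\int rp_{\rm de}=1$. Let $\mathcal V$ be spanned by $1$, $\log r$, and the indicator of the first point.

Then $D(\log r)=1$, so the gaps are positive by the last assertion of Theorem 4. All members of $\mathcal F$ agree at the first point, so that point does not contribute to (13) or (14). The argument above therefore gives
$$c_{\rm C}-c_{\rm B}\ge(r_+-\varepsilon)(c_{\rm B}-c_{\rm A}).$$
Exchanging the roles of the two endpoints shows that $r_-$ is also best possible. ■

## E Proof of Theorem 4

By (3) and (4),
$$c_{\rm C}-c_{\rm A}=\int_0^1\Gamma_{w_\tau}(r,\log r)\,d\tau,\qquad w_\tau:=r^\tau p_{\rm de}.\tag{15}$$
The upper bound follows from (5).

The mean value theorem, applied in (2), gives
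$$\Gamma_w(r,\log r)\ge r_-\,\Gamma_w(\log r,\log r).\tag{16}$$
By (12), the right-hand side is positive whenever $D(\log r)>0$. Together with the upper bound, this proves the characterization of equality.

For sharpness, let $p_{\rm de}$ put masses $\alpha/2,\,1-\alpha,\,\alpha/2$ on $-1,0,1$. Take $\mathcal V={\rm span}\{1,x\}$ and $r\propto e^{\theta x}$, so that $D(\log r)=1$. By (12),
$$\Gamma_{p_{\rm de}}(x,x)={\rm Var}(x^2)/\alpha=1-\alpha.$$
As $\theta\to0$, (15) is asymptotic to $(1-\alpha)\theta^2$, and the upper bound is asymptotic to $\theta^2$. Now let $\alpha\to0$. ■

## F Proof of Lemma 5

First let $f$ and $g$ be polynomials of degree at most $\ell$, and take $R=\ell+1$. With $Q$ as in (12), Lemma 11 gives
$$\langle f\varphi_a,\varphi_a\rangle=f_0+O(\delta(a)),$$
$$\langle Q(f\varphi_a),Q(g\varphi_a)\rangle=\sum_{b:\,[a]+[b]>m}f_bg_b+O(\delta(a)).$$
Both estimates hold trivially when $a\not\ge R\mathbf 1$, because then $\delta(a)=1$.

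Summing the first estimate over $[a]\le m$ and applying Lemma 10 gives $T_w(f)/N_m\to f_0=\int f\,d\omega$.

In (12), only indices with $m-\ell<[a]\le m$ contribute. A frequency $b$ is counted only if $[b]>0$, and then it is counted
$$S_m+S_{m-1}+\dots+S_{m-[b]+1}=([b]+o(1))S_m$$
times. Hence
$$\frac{\Gamma_w(f,g)}{S_m}=\mathcal E(f,g)+o(1)+O(\delta_m+\dots+\delta_{m-\ell+1}).$$
Lemma 10 now proves the assertions for polynomials.

For general $f$ and $g$, put $\|f\|_*=\sum_b\|b\|_1|f_b|$, which is finite for smooth $f$. We have the uniformly convergent expansion
$$f=\sum_{b\in\mathbb Z^d}f_b\,P_{(|b_1|,\dots,|b_d|)}.$$
Apply (1) and (5) to each term, using the symmetry of $\Gamma_w$. This gives, for every $w$ and $m$,
$$|\Gamma_w(f,g)|\le S_m\|f\|_*\sup|g|.\tag{17}$$
Also $|\mathcal E(f,g)|\le\|f\|_*\sup|g|$ and $|T_w(f)|\le N_m\sup|f|$. Approximate $f$ by partial sums of its expansion, and $g$ uniformly by polynomials. These three bounds extend the limits, in either mode of convergence. ■

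## G Proof of Theorem 6

The first assertion follows from (3) and Lemma 5.

We have
$$w_{\rm B}=w_{\rm A}\cdot\frac r{1+r},\qquad w_{\rm C}=w_{\rm B}\cdot(1+r).$$
By (4), each gap is therefore $\int_0^1\Gamma_{we^{\tau g}}(r,g)\,d\tau$, where
$$(w,g)=\Big(w_{\rm A},\log\frac r{1+r}\Big)\quad\text{or}\quad(w,g)=\big(w_{\rm B},\log(1+r)\big).$$
Every weight $we^{\tau g}$ lies between two positive multiples of $p_{\rm de}$, so it satisfies (S) whenever $p_{\rm de}$ does. The function $r$ is smooth because $\log r$ is a polynomial. Lemma 5 thus applies for every $\tau$, and (17) allows dominated convergence. For convergence on average, apply dominated convergence to the averaged absolute errors.

For positivity, put $\Delta_yf(t)=f(\cos(t+y\mathbf 1))-f(\cos t)$. Parseval's identity and the formula
$$\frac1{2\pi}\int_0^{2\pi}\frac{\sin^2(jy/2)}{\sin^2(y/2)}\,dy=|j|\qquad(j\in\mathbb Z)$$
give, for smooth $f$ and $g$,
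$$\mathcal E(f,g)=\frac1{2\pi}\int_0^{2\pi}\int_{\mathbb T^d}\frac{\Delta_yf(t)\,\Delta_yg(t)}{8\sin^2(y/2)}\,dt\,dy.$$
Both choices of $g$ are functions of $r$ whose derivative on $[r_-,r_+]$ is at least some $\beta>0$. Hence $\mathcal E(r,g)\ge\beta\,\mathcal E(r,r)$. As $r$ is not constant, $r_b\ne0$ for some nonzero $b\in\mathbb N^d$, and (6) gives $\mathcal E(r,r)>0$. ■

## H Proof of Corollary 7

Condition (S) holds because $\inf p_{\rm de}>0$. Since
$$K_w(x,x)=\max\Big\{f(x)^2:f\in\mathcal V_m,\ \int f^2w\le1\Big\},$$
we may compare $p_{\rm de}$ with the constant weight. The orthonormal Legendre polynomial of degree $j$ has square at most $j+\frac12$. Therefore
$$\kappa^2\le\frac1{\inf p_{\rm de}}\sum_{[a]\le m}\prod_i\Big(a_i+\frac12\Big)=O(m^{2d}).$$
Thus $n\ge\kappa^8$ eventually, and the error in Lemma 1 is $O(m^{4d}/\sqrt n)=o(1)$. The corrections for renormalization tend to zero by the Weierstrass theorem. Theorem 6 completes the proof. ■

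## I Proof of Theorem 8

The upper bound follows from Theorem 4 and (1). By Theorem 3, it suffices to prove the lower bound for $c_{\rm C}-c_{\rm A}$.

Rescale $\mathcal X$ into $[-1,1]^d$, and extend the weight $w_\tau$ of (15) by zero. Let $\nu_a$ be the distance in $L^2(w_\tau)$ from $x^a$ to the span of the monomials preceding it. The corresponding residual is $\nu_a\varphi_a$. Its frequencies lie in $\Lambda_a$, and its coefficient at $z^a$ is $2^{-[a]}$. Hence
$$2^{-[a]}\sigma_a\le\nu_a\le r_+^{1/2}.$$
Since $w_\tau\ge r_-p_{\rm de}$, (9) gives $|\log\nu_a|=O(1+[a])$, uniformly in $\tau\in[0,1]$.

Let $\lambda x^b$ be the $\prec$-leading term of $g=\log r$, so that $\lambda\ne0$ and $b\ne0$. Translation invariance of the order gives
$$\langle g\varphi_a,\varphi_{a+b}\rangle=\lambda\,\nu_{a+b}/\nu_a.$$
If $[a]=m$, then $\varphi_{a+b}$ is orthogonal to $\mathcal V_m$. Writing the degree as a superscript, we obtain from (12) and the arithmetic-geometric mean inequality
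$$\sum_{m\le k}\Gamma^{(m)}_{w_\tau}(g,g)\ge\lambda^2\sum_{[a]\le k}\frac{\nu_{a+b}^2}{\nu_a^2}\ge\lambda^2N_k\exp\Big(\frac2{N_k}\sum_{[a]\le k}\log\frac{\nu_{a+b}}{\nu_a}\Big).$$

The last sum telescopes along $O(k^{d-1})$ progressions with step $b$, each contributing $O(k)$. Since $N_k\asymp k^d$, the exponential is bounded below by a positive constant, uniformly in $\tau$.

The terms with $m<m_0$ contribute $O(1)$, and $N_k=\sum_{m\le k}S_m$. The lower bound now follows from (15) and (16). ■
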